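\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Busemann monotone vector fields on Hadamard manifolds and the existence of their resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when Busemann functions support a proximal theory on a Hadamard manifold of dimension at least two. For the usual Busemann pairing, Minty's theorem and the sum rule hold if and only if the manifold is flat. On every nonflat manifold, for any prescribed proximal parameter and any relative error level below one, the Busemann hybrid projection-proximal point algorithm has no first step for some everywhere Busemann subdifferentiable function and some starting point. We then replace the Busemann function $B$ by $(e^{\alpha B}-1)/\alpha$. On any Hadamard manifold, Minty's theorem for this pairing is equivalent to the sum rule and to an inequality between shape operators of horospheres, and it confines their principal curvatures to $[\alpha/2,2\alpha]$. On a symmetric space with extreme sectional curvatures $-b^2\le -a^2$, it holds exactly when $b/2\le\alpha\le 2a$. Whenever it holds, a hybrid method with one closed form horosphere projection per iteration is well defined for all maximal fields, and it converges if a zero exists and the proximal parameters are bounded. Under pinched negative curvature, a variant handles every Busemann subdifferentiable function with a minimizer. On nonflat symmetric spaces of higher rank, no choice of horosphere through the approximate proximal point gives the same descent estimate.

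\noindent\textbf{keywords:} Hadamard manifolds, Busemann subdifferential, monotone vector field, Minty's theorem, horosphere projection, proximal point algorithm
\end{abstract}

\section{Introduction}

This paper concerns the inclusion problem
\begin{equation}\label{eq:problem}
\text{find } p\in\M \text{ such that } 0\in X(p),
\end{equation}
where $\M$ is a Hadamard manifold of finite dimension $n\ge2$ and $X$ is a set-valued monotone vector field. Convex minimization is the case $X=\partial f$. In Euclidean space, hybrid proximal methods for \eqref{eq:problem} rest on two facts. By Minty's theorem \cite{Minty}, the proximal subproblem of a maximal monotone operator has a solution. By an observation of Solodov and Svaiter \cite{SS}, even a rough solution defines a hyperplane that separates the current iterate from the zeros.

The exact proximal point algorithm was carried to Hadamard manifolds in \cite{FO,LLM}. The separation step is harder to carry over, because the half-spaces defined by the logarithmic map need not be convex. Horoballs are always convex, and this has led to a convex analysis in which Busemann functions replace affine functions \cite{LLN,GLLN,CK}. Within it, D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon \cite{DFLU} proposed a hybrid algorithm. Given an iterate $p$, a parameter $\mu>0$ and a level $\sigma\in[0,1)$, it requires a point $q$ and a Busemann subgradient $v\in\partial^bf(q)$ with
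\begin{equation}\label{eq:RE}
\|v-\mu\log_qp\|\le\sigma\max\{\mu\, d(p,q),\ \|v\|\},
\end{equation}
and then projects $p$ onto a horosphere through $q$. They analyze the resulting sequences, and they show by examples that sums of Busemann subdifferentiable functions can lose this property. In \cite[Section~7]{DFLU} they ask for a notion of Busemann monotonicity, with a resolvent, that extends the method to \eqref{eq:problem}.

We answer this question, and show that the existence of the resolvent and the validity of the sum rule are the same property. Let $\beta_{q,u}$ be the Busemann function that vanishes at $q$ and has gradient $u/\|u\|$ there. For $\alpha\ge0$ we use the pairing
\begin{equation}\label{eq:phi}
\phi^\alpha_{q,u}:=\|u\|\,\frac{e^{\alpha\beta_{q,u}}-1}{\alpha}\quad(\alpha>0),\qquad
\phi^0_{q,u}:=\|u\|\,\beta_{q,u},\qquad \phi^\alpha_{q,0}:=0 .
\end{equation}
We call $X$ \emph{$\alpha$-monotone} if $\phi^\alpha_{p,u}(q)+\phi^\alpha_{q,v}(p)\le0$ whenever $u\in X(p)$ and $v\in X(q)$. The exponent $\alpha=0$ gives the pairing of \cite{GLLN,CK,DFLU}. All exponents give the same separating horospheres, but they differ in whether a resolvent exists.

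Section~\ref{sec:basic} collects facts on monotone fields, and Section~\ref{sec:buse} introduces the pairing. Section~\ref{sec:minty} characterizes the exponents for which Minty's theorem holds, and Section~\ref{sec:adm} computes them on symmetric spaces. Section~\ref{sec:obs} gives two obstructions to the algorithm of \cite{DFLU}. Section~\ref{sec:alg} presents a well defined algorithm and its analysis, and Section~\ref{sec:concl} concludes.

\subsection{Contributions and relation to the literature}

Our results are the following.
\begin{itemize}
\item On every Hadamard manifold and for every $\alpha\ge0$, Minty's theorem for $\alpha$-monotone fields is equivalent to the sum rule and to a pointwise inequality for shape operators of horospheres (Theorem~\ref{th:main}). We call such an exponent \emph{admissible}. No assumption is made on the domain of the field.

\item If $\alpha$ is admissible, all horospheres have principal curvatures in $[\alpha/2,2\alpha]$ (Theorem~\ref{th:pinch}). In particular, $0$ is admissible only in Euclidean space. On symmetric spaces we find all admissible exponents (Theorem~\ref{th:sym}). With the largest sectional curvature normalized to $-1$, they form $[1/2,2]$ in real hyperbolic space and $[1,2]$ in the other rank one spaces. There are none on nonflat spaces of higher rank.

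\item Relative errors do not compensate for the missing resolvent. On every nonflat manifold, for prescribed $\mu$ and $\sigma<1$, condition \eqref{eq:RE} can be unsolvable although $\partial^bf$ is nonempty everywhere (Theorem~\ref{th:gap}). On nonflat symmetric spaces of higher rank it can be unsolvable for all $\mu$ at once, for a reason independent of any definition of monotonicity (Theorem~\ref{th:rank}).

\item A hybrid method is well defined for every $\sigma<1$ in two situations (Theorem~\ref{th:conv}): for maximal $\alpha$-monotone fields with $\alpha$ admissible, and for the convex hulls of $0$-monotone fields with full domain and closed graph, provided the curvature is negatively pinched or some exponent is admissible. With bounded parameters and a nonempty zero set, it converges and has residual $O(1/\sqrt N)$.
\end{itemize}

We now describe the closest earlier work. For ordinary monotone fields, resolvents are known to exist when the field is maximal and has full domain \cite{LLM}. Chaipunya \cite{Ch} gives recent results and open questions on Minty's theorem in Hadamard spaces. The hybrid method of \cite{LSV} treats convex functions under the assumption that half-spaces are convex, which holds on surfaces and in constant curvature. Failures of the Busemann sum rule in particular spaces appear in \cite{GLLN,CK,DFLU}. In \cite[Appendix~B.9]{CK}, a maximum of two scaled Busemann functions on the hyperbolic plane is used to show that horospherical convexity is not local, and we use test functions of the same form. The May 2025 version of \cite{CK} also states that Moreau envelopes preserve horospherical convexity. By Corollary~\ref{co:flat}, that statement needs further hypotheses on every nonflat manifold.

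The pattern of Theorem~\ref{th:main} comes from optimal transport. For smooth costs, convexity of generalized subdifferentials corresponds to the Ma--Trudinger--Wang condition \cite{MTW,Loeper,KM}. Convexity of the class of generalized convex functions corresponds to nonnegative cross-curvature \cite{FKM}; see also \cite{LTV}. Those curvature criteria involve four derivatives of the cost. Here we have no differentiability in the variable $u$, so we give direct proofs. Our fixed point argument follows Debrunner and Flor \cite{DF}. In real hyperbolic space, the range $[1/2,2]$ also occurs in the hyperbolic $p$-sum of Li and Xu \cite{LX}, who add exponentials of horospherical support functions of sets.

\section{Basic results about Hadamard manifolds}\label{sec:basic}

This section fixes notation and records two facts about monotone fields. We write $\hat u:=u/\|u\|$ for $u\neq0$ and $d_z:=d(\cdot,z)$, and $\preceq$ is the order on self-adjoint operators. The Jacobi operator $R_e$ is normalized so that $\ip{R_ew}{w}=-K(e,w)$ for orthonormal $e,w$, where $K$ is the sectional curvature. Thus $R_e\succeq0$ and $\ip{R_ew}{w}=\ip{R_we}{e}$. Triangle comparison gives
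\begin{equation}\label{eq:cos}
\|\log_xy-\log_xz\|\le d(y,z),\qquad x,y,z\in\M .
\end{equation}
Squaring and adding two instances of \eqref{eq:cos}, we obtain
\begin{equation}\label{eq:two}
\ip{\log_xp}{\log_xy}+\ip{\log_yp}{\log_yx}\ge d^2(x,y).
\end{equation}

A \emph{field} $X$ assigns to each $p$ a possibly empty set $X(p)\subset T_p\M$. It has \emph{full domain} if no $X(p)$ is empty. Two pairs $(p,u),(q,v)\in T\M$ are \emph{monotonically related} if $\ip{u}{\log_pq}+\ip{v}{\log_qp}\le0$, and $X$ is \emph{monotone} if this holds for any two pairs of its graph. The classical subdifferential $\partial f$ of a convex function is monotone. The \emph{resolvent} of $X$ with parameter $\mu>0$ is
\[
J^X_\mu(p):=\{q\in\M:\ \mu\log_qp\in X(q)\}.
\]
By \eqref{eq:two}, the resolvent of a monotone field contains at most one point.

\begin{lemma}\label{le:hull}
Let $X$ be monotone, with full domain and closed graph. If $(q,s)$ is monotonically related to every pair of the graph of $X$, then $s\in\conv X(q)$.
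\end{lemma}
\begin{proof}
Choose $z_1,\dots,z_{2n}$ so that the vectors $\log_qz_i$ form an orthonormal basis and its negative, and take $v_i\in X(z_i)$. For $x$ near $q$ and $u\in X(x)$,
\[
\|u\|\le2\sqrt n\max_i\ip{u}{\log_xz_i}\le2\sqrt n\max_i\|v_i\|\,d(x,z_i).
\]
So $X$ is bounded near $q$, and $\conv X(q)$ is compact. Given $w\in T_q\M$, let $c(t)=\exp_q(tw)$ and $v_t\in X(c(t))$. For $t>0$ the hypothesis reads $\ip{s}{w}\le\ip{v_t}{c'(t)}$. A cluster point $v$ of $v_t$ as $t\downarrow0$ lies in $X(q)$ and satisfies $\ip sw\le\ip vw$. Hence no hyperplane strictly separates $s$ from $\conv X(q)$.
\end{proof}

The next lemma compares a solution of \eqref{eq:RE} with the exact proximal pair.

\begin{lemma}\label{le:RE}
Let $(q,v)$ satisfy \eqref{eq:RE} with $\sigma\in[0,1)$, and put $L:=2/(1-\sigma)$.
\begin{enumerate}[(a)]
\item We have $v=0$ if and only if $q=p$. Moreover, $(1-\sigma)\|v\|\le\mu\,d(p,q)$ and $\ip{v}{\log_qp}\ge\sqrt{1-\sigma^2}\,\|v\|\,d(p,q)$.
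\item If $(q,v)$ is monotonically related to $(\bar q,\bar u)$, where $\bar u=\mu\log_{\bar q}p$, then $\|\bar u\|/L\le\|v\|\le L\|\bar u\|$ and $\mu\,d(q,\bar q)\le L\|\bar u\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=\mu\log_qp$ and $\varepsilon=y-v$. Let $m$ be the larger and $m'$ the smaller of $\|y\|$ and $\|v\|$. Since $\|\varepsilon\|\le\sigma m$, we have $m'\ge(1-\sigma)m$ and
\[
2\ip vy\ge(1-\sigma^2)m^2+m'^2\ge2\sqrt{1-\sigma^2}\,mm'.
\]
This proves (a). For (b), put $z=\mu\log_q\bar q$. Monotonicity and \eqref{eq:two} give $\|z\|^2\le\ip\varepsilon z$, that is, $\|z-\varepsilon/2\|\le\|\varepsilon\|/2$. In particular $\|z\|\le m$. The midpoint $y-\varepsilon/2$ of $y$ and $v$ has norm at least $m-\|\varepsilon\|/2$. Therefore \eqref{eq:cos} and the triangle inequality yield
\[
(1-\sigma)m\le m-\|\varepsilon\|\le\|y-z\|\le\|\bar u\|\le\|y\|+\|z\|\le2m .
\]
Together with $(1-\sigma)m\le\|v\|\le m$ and $\|z\|\le m$, this proves (b).
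\end{proof}

\section{Busemann functions and their exponentials}\label{sec:buse}

In this section we recall the second order structure of Busemann functions and introduce the objects attached to \eqref{eq:phi}. For $u\in T_q\M\setminus\{0\}$, let
\[
\beta_{q,u}(x):=\lim_{t\to+\infty}\big(d(x,\exp_q(-t\hat u))-t\big).
\]
This is $B_{q,-u}$ in the notation of \cite{DFLU}. Its sublevel sets are the \emph{horoballs}. The following facts are standard; see \cite[Section~3]{BGS}, \cite{HI} and \cite[Chapters~1--2]{Eb}.

\begin{lemma}\label{le:std}
Let $e\in T_q\M$ be a unit vector, $c(t)=\exp_q(te)$ and $\beta=\beta_{q,e}$.
\begin{enumerate}[(a)]
\item The function $\beta$ is convex and $C^2$, with $\|\grad\beta\|=1$, $\beta(c(t))=t$ and $\grad\beta(c(t))=c'(t)$.
\item For all $x$, $\beta-\beta(x)=\beta_{x,\grad\beta(x)}$. The value $\beta_{q,e}(x)$ is continuous in $(q,e,x)$.
\item The operator $U_q(e):=\Hess\beta(q)$ sends $w$ to $J'(0)$, where $J$ is the Jacobi field along $c$ that is bounded for $t\le0$ and has $J(0)=w$. Hence $U_q(e)e=0$, and $U(t)=U_{c(t)}(c'(t))$ satisfies $U'+U^2=R_{c'}$.
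\item The eigenvalues of $U_q(e)$ on $e^\perp$, which are the \emph{principal curvatures} of the horosphere, lie in $[a,b]$ if $-b^2\le K\le-a^2$. If $\M$ is symmetric, then $U_q(e)=R_e^{1/2}$.
\end{enumerate}
\end{lemma}

If $\beta(p)>0$, then by (a) and (b) the point of the horoball $\{\beta\le0\}$ nearest to $p$ is $p^+=\exp_p(-\beta(p)\grad\beta(p))$, at distance $\beta(p)$. The obtuse angle property of projections and \eqref{eq:cos} give
\begin{equation}\label{eq:fejer}
d^2(p^+,x)\le d^2(p,x)-\beta(p)^2\qquad\text{whenever }\beta(x)\le0 .
\end{equation}
We also need that spheres are strictly more convex than horospheres.

\begin{lemma}\label{le:sphere}
Let $e$ be a unit vector and $z=\exp_q(-re)$ with $r>0$. Then $\Hess d_z(q)-U_q(e)$ is positive definite on $e^\perp$. In particular, $U$ is bounded over compact subsets of $\M$.
\end{lemma}
\begin{proof}
We have $\beta_{q,e}\le d_z-r$ with equality at $q$, so the difference is positive semidefinite. Suppose that it annihilates $w\perp e$. Then the Jacobi field $J$ of Lemma~\ref{le:std}(c) has the same initial data as the Jacobi field that equals $w$ at $q$ and vanishes at $z$. So $J(-r)=0$. The function $\|J\|$ is convex and bounded on $(-\infty,0]$, hence nondecreasing. Thus $J$ vanishes on $(-\infty,-r]$, and $w=0$. For the last assertion, take $r=1$.
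\end{proof}

Fix $\alpha\ge0$, and write $\phi$ for $\phi^\alpha$ when no confusion can arise. The function $\phi_{q,u}$ is convex and $C^2$, it vanishes at $q$, and its gradient there is $u$. The value $\phi_{q,u}(x)$ is continuous on $T\M\times\M$ and positively homogeneous in $u$. Moreover,
\begin{equation}\label{eq:lower}
\phi^\alpha_{q,u}(x)\ge\phi^0_{q,u}(x)\ge\ip{u}{\log_qx}.
\end{equation}
By Lemma~\ref{le:std}(b), each $\psi=\phi_{q,u}$ satisfies the change of base point formula
\begin{equation}\label{eq:base}
\psi-\psi(x)=\phi_{x,\grad\psi(x)},\qquad x\in\M .
\end{equation}
Consequently $\Hess\psi(x)=A_x(\grad\psi(x))$, where $A_x(0):=0$ and
\[
A_x(u):=\|u\|\big(U_x(\hat u)+\alpha\,\hat u\otimes\hat u\big)\succeq0 .
\]
When the point $x$ is fixed, we write $h_w(u):=\ip{A_x(u)w}{w}$.

\begin{remark}
Formula \eqref{eq:base} explains the choice \eqref{eq:phi}. Let $\theta$ be a convex $C^1$ function with $\theta(0)=0$ and $\theta'(0)=1$. The pairing $\|u\|\theta(\beta_{q,u})$ can satisfy \eqref{eq:base} only if $\theta'(s+t)=\theta'(s)\theta'(t)$, that is, $\theta'(t)=e^{\alpha t}$ for some $\alpha\ge0$.
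\end{remark}

\begin{definition}
For $f\colon\M\to\R$, let
\[
\partial^\alpha f(q):=\{s\in T_q\M:\ f\ge f(q)+\phi_{q,s}\text{ on }\M\}.
\]
We call $f$ \emph{$\alpha$-subdifferentiable} if $\partial^\alpha f$ has full domain. A field is \emph{$\alpha$-monotone} if $\phi_{p,u}(q)+\phi_{q,v}(p)\le0$ for any two pairs $(p,u),(q,v)$ of its graph. It is \emph{maximal} if it has no proper $\alpha$-monotone extension. For $\alpha=0$ we write $\partial^bf$, and we say \emph{$B$-subdifferentiable} and \emph{Busemann monotone}.
\end{definition}

By \eqref{eq:lower}, an $\alpha$-monotone field is Busemann monotone and monotone. An $\alpha$-subdifferentiable function $f$ is a supremum of convex functions, so it is convex and continuous. The field $\partial^\alpha f\subset\partial f$ is then $\alpha$-monotone and has closed graph, and Lemma~\ref{le:hull} gives
\begin{equation}\label{eq:conv}
\partial f(q)=\conv\partial^\alpha f(q).
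\end{equation}
By \eqref{eq:base}, any finite maximum of functions $\phi_{q,u}+\text{const}$ is $\alpha$-subdifferentiable. The following test for such maxima is the analogue of Loeper's argument \cite{Loeper}.

\begin{lemma}\label{le:test}
Let $u_0\ne u_1$ in $T_q\M$, let $u_t=(1-t)u_0+tu_1$ for $t\in[0,1]$, and let $w\perp u_1-u_0$. Let $f$ be convex and equal to $\max\{\phi_{q,u_0},\phi_{q,u_1}\}$ near $q$. Then $\partial f(q)=[u_0,u_1]$. If $u_t\in\partial^\alpha f(q)$, then
\begin{equation}\label{eq:chord}
h_w(u_t)\le(1-t)h_w(u_0)+t\,h_w(u_1).
\end{equation}
\end{lemma}
\begin{proof}
The directional derivative of $f$ at $q$ is $\max_i\ip{u_i}{\cdot}$, which gives the first claim. Near $q$, the set $\{\phi_{q,u_0}=\phi_{q,u_1}\}$ is a $C^2$ hypersurface tangent to $w$. The function $(1-t)\phi_{q,u_0}+t\phi_{q,u_1}-\phi_{q,u_t}$ is nonnegative on this hypersurface. It vanishes at $q$ together with its gradient. So its Hessian is nonnegative in the direction $w$.
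\end{proof}

\section{Minty's theorem and the sum rule}\label{sec:minty}

In this section we characterize the existence of resolvents. The two conditions involved are
\begin{align}
\phi_{q,u+v}&\le\phi_{q,u}+\phi_{q,v}&&\text{on $\M$, for all $q\in\M$ and $u,v\in T_q\M$,}\label{eq:S}\\
A_q(u+v)&\preceq A_q(u)+A_q(v)&&\text{for all $q\in\M$ and $u,v\in T_q\M$.}\label{eq:H}
\end{align}
We start with an extension result, whose first part holds on every Hadamard manifold.

\begin{proposition}\label{pr:ext}
Let $X$ be $\alpha$-monotone with nonempty graph, let $p\in\M$ and $\mu>0$.
\begin{enumerate}[(a)]
\item There is $x\in\M$ such that $(x,\mu\log_xp)$ is monotonically related to every pair of the graph of $X$.
\item If \eqref{eq:S} holds, there is $x\in\M$ such that $X$ remains $\alpha$-monotone when $(x,\mu\log_xp)$ is added to its graph.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\psi_{x,s}(z)=\ip{s}{\log_xz}$ in case (a) and $\psi_{x,s}=\phi_{x,s}$ in case (b). In both cases
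\begin{equation}\label{eq:mix}
\psi_{x,\sum_j\lambda_ju_j}\le\sum_j\lambda_j\phi_{x,u_j}\qquad\text{for }\lambda_j\ge0 .
\end{equation}
By \eqref{eq:lower}, it suffices to find a common point of the closed sets
\[
C(z,v):=\{x:\ \psi_{x,\mu\log_xp}(z)+\phi_{z,v}(x)\le0\},\qquad v\in X(z).
\]
By \eqref{eq:lower} and \eqref{eq:cos}, the function defining $C(z,v)$ is at least $\frac\mu2(d^2(x,z)-d^2(p,z))-\|v\|d(x,z)$. So these sets are compact, and we need only consider finitely many pairs $(z_i,v_i)$, $i=1,\dots,m$.

Write $\phi_i=\phi_{z_i,v_i}$. For $\lambda$ in the standard simplex, let $x(\lambda)$ minimize the strongly convex function $\sum_j\lambda_j\phi_j+\frac\mu2d_p^2$. The point $x=x(\lambda)$ depends continuously on $\lambda$ and satisfies $\mu\log_xp=\sum_j\lambda_j\grad\phi_j(x)$. By \eqref{eq:mix} and \eqref{eq:base},
\[
\psi_{x,\mu\log_xp}(z_i)+\phi_i(x)\le g_i(\lambda):=\sum_j\lambda_j\big(\phi_j(z_i)-\phi_j(x)\big)+\phi_i(x).
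\]
Since $X$ is $\alpha$-monotone,
\[
\sum_i\lambda_ig_i(\lambda)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\big(\phi_j(z_i)+\phi_i(z_j)\big)\le0 .
\]
Let $g_i^+=\max\{g_i,0\}$ and $G=\sum_ig_i^+$. By Brouwer's theorem, the map $\lambda\mapsto(\lambda+g^+(\lambda))/(1+G(\lambda))$ has a fixed point, at which $G\lambda_i=g_i^+$. If $G>0$ there, then $\sum_i\lambda_ig_i=\sum_i(g_i^+)^2/G>0$, which is impossible. So every $g_i(\lambda)\le0$, and $x(\lambda)$ lies in every $C(z_i,v_i)$.
\end{proof}

The test \eqref{eq:chord} only sees segments orthogonal to $w$. Homogeneity removes this restriction, with no regularity assumption on $e\mapsto U_q(e)$.

\begin{proposition}\label{pr:hom}
If \eqref{eq:chord} holds for all $q$, $t\in[0,1]$, $u_0$, $u_1$ and $w\perp u_1-u_0$, then \eqref{eq:H} holds.
\end{proposition}
\begin{proof}
Fix $q$ and $w\ne0$. The function $h_w$ is nonnegative and positively homogeneous, so it suffices to prove that it is convex. By hypothesis it is convex on each hyperplane $\ip{\cdot}{w}=\text{const}$. Suppose that $\rho=\ip uw$ and $\tau=\ip vw$ are nonzero and have the same sign. Then $u/|\rho|$ and $v/|\tau|$ lie on one such hyperplane. Convexity with weights proportional to $|\rho|$ and $|\tau|$ gives $h_w(u+v)\le h_w(u)+h_w(v)$. Hence $h_w$ is convex on both open half-spaces bounded by $w^\perp$.

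It remains to consider $k(t)=h_w(u_0+t\eta)$ on a line that crosses $w^\perp$ transversally at $u_0$. If $u_0=0$, then $k$ is nonnegative and linear on each half-line, so it is convex. Otherwise, for $\epsilon>0$ the parallelogram law gives
\[
h_w=\tfrac12\big(h_{w+\epsilon u_0}+h_{w-\epsilon u_0}\big)-\epsilon^2h_{u_0}.
\]
None of the vectors $w\pm\epsilon u_0$ and $u_0$ is orthogonal to $u_0$. So the three functions on the right are convex near $u_0$. It follows that $k$ is continuous at $0$ and has finite one-sided derivatives there. Moreover $k'(0+)-k'(0-)\ge-\epsilon^2j$, where $j$ is the corresponding jump for $h_{u_0}$. Letting $\epsilon\to0$ shows that $k$ is convex on $\R$.
\end{proof}

Next we pass from the pointwise condition to a global inequality.

\begin{proposition}\label{pr:loc}
Assume \eqref{eq:H}. If $f\in C^2(\M)$ satisfies $\Hess f\succeq A(\grad f)$ everywhere, then $\grad f(q)\in\partial^\alpha f(q)$ for all $q$.
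\end{proposition}
\begin{proof}
Fix $q$, and put $r=d_q$, $\nu=\alpha+1$ and $\chi=\cosh(\nu r)$. At $x\neq q$, with $e=\grad r(x)$,
\[
\begin{aligned}
\Hess\chi-A(\grad\chi)={}&\nu\big(\nu\cosh\nu r-\alpha\sinh\nu r\big)\,e\otimes e\\
&+\nu\sinh(\nu r)\big(\Hess r-U_x(e)\big).
\end{aligned}
\]
This is positive definite by Lemma~\ref{le:sphere}. At $q$ the difference equals $\nu^2I$.

For $\epsilon>0$ let $F=f+\epsilon\chi-\psi$, where $\psi=\phi_{q,\grad f(q)}$. Since $f$ is convex and $\psi=O(re^{\alpha r})$, the function $F$ is coercive. At any critical point of $F$, condition \eqref{eq:H} gives
\[
\Hess\psi=A(\grad f+\epsilon\grad\chi)\preceq A(\grad f)+\epsilon A(\grad\chi)\prec\Hess(f+\epsilon\chi).
\]
So every critical point is a nondegenerate local minimum. Each trajectory of the $C^1$ field $-\grad F$ stays in a compact set, and therefore converges to one of these isolated points. Their basins of attraction are open and partition the connected space $\M$. Hence there is only one critical point. It is $q$, and it is the global minimizer. Thus $f+\epsilon\chi-\psi\ge f(q)+\epsilon$, and we let $\epsilon\to0$.
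\end{proof}

We can now state the main characterization.

\begin{theorem}\label{th:main}
Let $\M$ be any Hadamard manifold and $\alpha\ge0$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every maximal $\alpha$-monotone field $X$, every $\mu>0$ and every $p\in\M$, the set $J^X_\mu(p)$ is nonempty.
\item $\partial^\alpha f=\partial f$ for every $\alpha$-subdifferentiable function $f$.
\item The sum of two $\alpha$-subdifferentiable functions is $\alpha$-subdifferentiable.
\item Condition \eqref{eq:S} holds.
\item Condition \eqref{eq:H} holds.
\end{enumerate}
In this case we call $\alpha$ \emph{admissible}. An $\alpha$-monotone field is then maximal if and only if its resolvent is everywhere defined, and sums of $\alpha$-monotone fields are $\alpha$-monotone.
\end{theorem}
\begin{proof}
Condition (iv) implies (i) by Proposition~\ref{pr:ext}(b). It implies (ii) by \eqref{eq:conv}, since it makes $\partial^\alpha f(q)$ convex. It implies (iii) by adding the defining inequalities.

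Assume (iii). The differentiable function $\phi_{q,u}+\phi_{q,v}$ has an $\alpha$-subgradient at $q$, which must be $u+v$. This is (iv). Assume (v). Then $\phi_{q,u}+\phi_{q,v}$ satisfies the hypothesis of Proposition~\ref{pr:loc}, and (iv) follows again.

It remains to derive (v) from each of (i) and (ii). Let $\phi_i=\phi_{q,u_i}$ for $i=0,1$, let $f=\max\{\phi_0,\phi_1\}$ and $u\in[u_0,u_1]$. By Lemma~\ref{le:test} and Proposition~\ref{pr:hom}, it suffices to show that $u\in\partial^\alpha f(q)$. Under (ii) this is immediate.

Assume (i). By Zorn's lemma, $\partial^\alpha f$ has a maximal $\alpha$-monotone extension $X$. By Lemma~\ref{le:hull}, $X\subset\partial f$. For $p=\exp_qu$ we get
\[
\varnothing\ne J^X_1(p)\subset J_1^{\partial f}(p)=\{q\},
\]
so $u\in X(q)$. Given $y\in\M$, choose $i$ with $\phi_i(y)=f(y)$ and put $v=\grad\phi_i(y)$. By \eqref{eq:base}, $v\in\partial^\alpha f(y)\subset X(y)$, and therefore
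\[
\phi_{q,u}(y)\le-\phi_{y,v}(q)=\phi_i(y)-\phi_i(q)=f(y)-f(q).
\]
This proves the equivalence.

The assertion on sums of fields follows from \eqref{eq:S}. Finally, let $J^X_\mu$ be everywhere defined, and suppose that $(q,s)$ belongs to an $\alpha$-monotone extension of $X$. For $p=\exp_q(s/\mu)$, the resolvent of the extension is $\{q\}$. So $J^X_\mu(p)=\{q\}$, that is, $s\in X(q)$.
\end{proof}

\section{Admissible exponents}\label{sec:adm}

In this section we translate \eqref{eq:H} into curvature conditions. The first result is a rigidity theorem valid without any symmetry.

\begin{theorem}\label{th:pinch}
If $\alpha$ is admissible, then all principal curvatures of all horospheres of $\M$ lie in $[\alpha/2,2\alpha]$.
\end{theorem}
\begin{proof}
Fix $q$ and orthonormal vectors $e_1,e_2\in T_q\M$. Put $e(\omega)=\cos\omega\,e_1+\sin\omega\,e_2$ and
\begin{equation}\label{eq:k}
k(\omega):=\ip{U_q(e(\omega))e'(\omega)}{e'(\omega)}.
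\end{equation}
Every principal curvature at $q$ is a value of such a function. Since $U_q(e)e=0$, for $w=e(\tau)$ we have
\[
h_w(e(\omega))=k(\omega)\sin^2(\omega-\tau)+\alpha\cos^2(\omega-\tau).
\]
By \eqref{eq:H}, each $h_w$ is convex, so $k$ is continuous. For $0<\delta<\pi/2$, the identity $e(\omega+\delta)+e(\omega-\delta)=2\cos\delta\,e(\omega)$ gives
\[
2\cos\delta\;h_w(e(\omega))\le h_w(e(\omega+\delta))+h_w(e(\omega-\delta)).
\]
With $\tau=\omega$, this reads
\[
2\alpha\cos\delta\,(1-\cos\delta)\le\big(k(\omega+\delta)+k(\omega-\delta)\big)\sin^2\delta .
\]
Dividing by $\delta^2$ and letting $\delta\to0$ gives $k(\omega)\ge\alpha/2$. Now let $\omega$ maximize $k$ and take $\tau=\omega+\pi/2$. We obtain $k(\omega)\cos\delta\,(1-\cos\delta)\le\alpha\sin^2\delta$, and the same limit gives $\max k\le2\alpha$.
\end{proof}

For the usual Busemann pairing this has the following consequence.

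\begin{corollary}\label{co:flat}
The exponent $0$ is admissible if and only if $\M$ is flat. If $\M$ is not flat, there is a $B$-subdifferentiable function $f$ such that, for every $\mu>0$, the Moreau envelope $f_\mu(x)=\min_y\{f(y)+\frac\mu2d^2(x,y)\}$ is not $B$-subdifferentiable.
\end{corollary}
\begin{proof}
In flat space $\phi^0_{q,u}$ is linear in $u$. Conversely, if $0$ is admissible, then $U\equiv0$ by Theorem~\ref{th:pinch}, and the curvature vanishes by Lemma~\ref{le:std}(c).

If $\M$ is not flat, Theorem~\ref{th:main} provides a $B$-subdifferentiable $f$ and a vector $s\in\partial f(q)\setminus\partial^bf(q)$. Necessarily $s\neq0$. Put $\beta=\beta_{q,s}$, $t=\|s\|/\mu$ and $p=\exp_q(s/\mu)$. We have $f_\mu\le f(q)+\frac\mu2d_q^2$, with equality at $p$. So a Busemann subgradient of $f_\mu$ at $p$ could only be $-\mu\log_pq$, and it would give $f_\mu\ge f_\mu(p)+\|s\|(\beta-t)$. For any $y$, evaluating at $y'=\exp_y(t\grad\beta(y))$ yields
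\[
f(y)+\tfrac\mu2t^2\ge f_\mu(y')\ge f(q)+\tfrac\mu2t^2+\|s\|\beta(y).
\]
This means $s\in\partial^bf(q)$, a contradiction.
\end{proof}

On symmetric spaces the condition of Theorem~\ref{th:pinch} is also sufficient. We use the classical fact that a symmetric space of negative curvature has rank one and that, if its largest sectional curvature is $-a^2$, the eigenvalues of $R_e$ on $e^\perp$ belong to $\{a^2,4a^2\}$; see \cite[Chapter~2]{Eb}.

\begin{theorem}\label{th:sym}
Let $\M$ be symmetric, with $\min K=-b^2$ and $\max K=-a^2$, where $0\le a\le b$. Then $\alpha$ is admissible if and only if
\[
b/2\le\alpha\le2a .
\]
So the admissible set is $\{0\}$ in Euclidean space, $[a/2,2a]$ in real hyperbolic space, and $[a,2a]$ in the other rank one spaces. It is empty for nonflat spaces of rank at least two.
\end{theorem}
\begin{proof}
Since $U_q(e)=R_e^{1/2}$, both $a$ and $b$ occur as principal curvatures. Necessity follows from Theorem~\ref{th:pinch}.

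Assume that $b/2\le\alpha\le2a$. If $a=0$, then $\M$ is flat and $\alpha=0$. Otherwise $\M$ has rank one and $b\in\{a,2a\}$. We have $\sqrt x=(x+2a^2)/(3a)$ for $x\in\{a^2,4a^2\}$. Hence, for unit vectors $e$ and $w$,
\[
h_w(e)=\frac{\ip{R_ew}{w}+2a^2(1-\ip ew^2)}{3a}+\alpha\ip ew^2 .
\]
This expression is symmetric in $e$ and $w$. Therefore
\[
h_w(u)=\frac{\ip{Du}{u}}{\|u\|},\qquad D:=A_q(w).
\]
The eigenvalues of $D$ belong to $\{\alpha,a,b\}$, so the largest is at most twice the smallest. For orthonormal $u$ and $\eta$,
\[
\frac{d^2}{dt^2}\Big|_{t=0}h_w(u+t\eta)=2\ip{D\eta}{\eta}-\ip{Du}{u}\ge0 .
\]
By homogeneity, the Hessian of $h_w$ at $u$ annihilates $u$. So it is positive semidefinite away from the origin, and $h_w$ is convex by continuity. This is \eqref{eq:H}.
\end{proof}

For $\alpha>0$, nonconstant $\alpha$-subdifferentiable functions grow at least exponentially along some ray. The next examples show that the class is nevertheless useful. The first one removes, for admissible $\alpha$, the alignment hypothesis from the soft-max rule of \cite[Section~4]{DFLU}.

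\begin{example}
Let $\alpha>0$ be admissible, let each of $g_1,\dots,g_m$ be a distance function or a Busemann function, and let $F=\sum_iw_ie^{\alpha g_i}$ with $w_i>0$. At each $q$ there are unit vectors $e_i$ with $g_i\ge g_i(q)+\beta_{q,e_i}$. By \eqref{eq:S}, the vector $s=\alpha\sum_iw_ie^{\alpha g_i(q)}e_i$ lies in $\partial^\alpha F(q)$. If $s=0$, then $q$ minimizes $F$. Otherwise $t=\|s\|/(\alpha F(q))\in(0,1]$, and
\[
F/F(q)\ge1-t+te^{\alpha\beta_{q,s}}\ge e^{t\alpha\beta_{q,s}}.
\]
So $F$ is $\alpha$-subdifferentiable, and the soft-max $\alpha^{-1}\log F$ is $B$-subdifferentiable.
\end{example}

\begin{example}
An $\alpha$-monotone field need not be a gradient. On a fixed ball, Lemma~\ref{le:sphere} gives $\phi_{p,u}(q)\le\ip u{\log_pq}+C\|u\|d^2(p,q)$. Hence any continuous strongly monotone field is $\alpha$-monotone on a small ball around a zero. This restriction has a maximal $\alpha$-monotone extension.
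\end{example}

\section{Obstructions to the Busemann hybrid algorithm}\label{sec:obs}

Corollary~\ref{co:flat} shows that exact Busemann proximal steps can fail to exist. One might hope that the tolerance in \eqref{eq:RE} restores them. In this section, where $\alpha=0$, we show that it does not. The reason is that $\partial^bf(q)$ can omit an arbitrarily long range of norms.

\begin{lemma}\label{le:gap}
Let $\M$ be nonflat and $L>1$. There are a Lipschitz $B$-subdifferentiable function $f$ with a minimizer, a point $q$ and a nonzero $\bar u\in\partial f(q)$ such that no $v\in\partial^bf(q)$ satisfies $\|\bar u\|/L\le\|v\|\le L\|\bar u\|$.
\end{lemma}
\begin{proof}
Choose a plane $P\subset T_q\M$ with $K(P)<0$. Let $k_-$ and $k_+$ be the infimum and supremum of the function \eqref{eq:k} for this plane. By Lemma~\ref{le:sphere}, $k_+<\infty$.

We claim that $k_->0$. Let $W$ be the parallel transport of $e'(\omega)$ along $c(t)=\exp_q(te(\omega))$. There are $\delta,\rho,C>0$, independent of $\omega$, such that $\ip{R_{c'}W}{W}\ge\rho$ and $U\preceq CI$ on $[-\delta,0]$. By Lemma~\ref{le:std}(c), the nonnegative function $y=\ip{UW}{W}$ satisfies $y'\ge\rho-Cy$ there. Hence $k(\omega)=y(0)\ge\rho(1-e^{-C\delta})/C$.

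Put $\ell(s)=\sqrt{1+s^2}$, $s_0=k_-/(2k_+)$ and $S=2/s_0$. Define $S<\bar s<S'$ by $\ell(\bar s)=L\ell(S)$ and $\ell(S')=L^2\ell(S)$, and let $s_1=4S'$. For an orthonormal basis $e,w$ of $P$ and $s>0$, put $u(s)=w+se$. Then
\[
g(s):=h_w(u(s))=\kappa(s)\,\frac{s^2}{\ell(s)},
\]
where $\kappa(s)\in[k_-,k_+]$ is the value of $k$ in the direction of $u(s)$. Rotate the basis so that $\kappa(s_1)<k_-+\epsilon$, where $\epsilon=k_-s_0/(8S')$. Then
\[
g(s_0)\le k_+s_0^2=k_-s_0-\tfrac12k_-s_0,\qquad g(s_1)<k_-s_1+\epsilon s_1 .
\]
Let $s\in[S,S']$ and write $s=(1-t)s_0+ts_1$, so that $0<t\le s/s_1\le1/4$. We get
\[
(1-t)g(s_0)+tg(s_1)<k_-s-\tfrac38k_-s_0+\epsilon S'=k_-s-\tfrac14k_-s_0\le g(s).
\]
The last inequality uses $s^2/\ell(s)\ge s-1/(2s)$ and $s\ge S$.

Let $f_0=\max\{\phi^0_{q,u(s_0)},\phi^0_{q,u(s_1)}\}$. It decreases from $q$ in the direction $-w$, so we can choose $\inf f_0<m<0$ and put $f=\max\{f_0,m\}$. This function is Lipschitz and $B$-subdifferentiable, it attains its minimum, and it equals $f_0$ near $q$. By Lemma~\ref{le:test}, $\partial^bf(q)$ is contained in $\{u(s):s_0\le s\le s_1\}$ and contains no $u(s)$ with $s\in[S,S']$. Since $\|u(s)\|=\ell(s)$, the vector $\bar u=u(\bar s)$ has the required property.
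\end{proof}

\begin{theorem}\label{th:gap}
Let $\M$ be nonflat, $\mu>0$ and $\sigma\in[0,1)$. There are a Lipschitz $B$-subdifferentiable function $f$ with a minimizer and a point $p$ such that no pair $(q,v)$ with $v\in\partial^bf(q)$ satisfies \eqref{eq:RE}.
\end{theorem}
\begin{proof}
Take $f$, $\bar q$ and $\bar u\in\partial f(\bar q)$ from Lemma~\ref{le:gap}, with $L=2/(1-\sigma)$. For $\tau>0$ consider the function $\tau f$ and the point $p_\tau=\exp_{\bar q}(\tau\bar u/\mu)$. Suppose that for every $\tau$ there is a solution $(q_\tau,\tau v_\tau)$ of \eqref{eq:RE} with $v_\tau\in\partial^bf(q_\tau)$. It is monotonically related to $(\bar q,\tau\bar u)$, so Lemma~\ref{le:RE}(b) gives
\[
\|\bar u\|/L\le\|v_\tau\|\le L\|\bar u\|,\qquad d(q_\tau,\bar q)\le\tau L\|\bar u\|/\mu .
\]
The graph of $\partial^bf$ is closed. So a cluster point of $v_\tau$ as $\tau\to0$ lies in $\partial^bf(\bar q)$, contrary to Lemma~\ref{le:gap}.
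\end{proof}

In higher rank the obstruction lies in the horoballs themselves. The next theorem applies, for example, to positive definite matrices of order at least two with the affine-invariant metric.

\begin{theorem}\label{th:rank}
Let $\M$ be a nonflat symmetric space of rank at least two. There is a maximum $f$ of two Busemann functions, with nonempty set of minimizers $S^*$, that has the following property. For each $\tau>0$ there is $p\notin S^*$ such that
\[
d(p,H)\le\tau\,d(p,q)
\]
whenever $f(q)\le f(p)$ and $H$ is a horoball containing $S^*$ and $q$. In particular, for each $\sigma<1$ there is $p\notin S^*$ at which \eqref{eq:RE} has no solution with $v\in\partial^bf(q)$, for any $\mu>0$.
\end{theorem}
\begin{proof}
Let $\mathfrak a\subsetneq T_o\M$ be the tangent space of a maximal flat. For all $w\in\mathfrak a$ outside finitely many hyperplanes, $\ker R_w=\mathfrak a$; see \cite[Chapter~2]{Eb}. Since $\dim\mathfrak a\ge2$, we can choose orthonormal $u,w\in\mathfrak a$ that both have this property. Put
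\[
\beta_\pm=\beta_{o,\pm u},\qquad f=\max\{\beta_+,\beta_-\},\qquad g=\beta_++\beta_- .
\]
By \eqref{eq:lower}, $g\ge0$ and hence $f\ge0$. For $e,z\in\mathfrak a$ with $\|e\|=1$ we have $\beta_{o,e}(\exp_oz)=\ip ez$. So $S^*=\{f=0\}$ contains $\exp_o(\mathfrak a\cap u^\perp)$.

Let $H=\{\beta_{o,e}\le t\}$ contain $S^*$, where $\|e\|=1$. The convex function $\beta_{o,e}$ is bounded above on the line $\exp_o(\R w)$, so it is constant there. Thus $\ip{R_e^{1/2}w}{w}=0$. It follows that $\ip{R_we}{e}=\ip{R_ew}{w}=0$, and so $e\in\mathfrak a$. Then $\ip e\cdot$ is bounded above on $\mathfrak a\cap u^\perp$, which forces $e=\pm u$. So $H$ is a sublevel set of $\beta_+$ or of $\beta_-$.

Near $o$, the set $\{\beta_+=\beta_-\}$ is a $C^2$ hypersurface with tangent space $u^\perp$. We have $\grad g(o)=0$, and $\Hess g(o)=2R_u^{1/2}$ does not vanish on $u^\perp$. So this hypersurface contains a point $p$ with $g(p)>0$ and $\|\grad g(p)\|\le\tau$. In particular $p\notin S^*$. If $f(q)\le f(p)$, both numbers $\beta_\pm(p)-\beta_\pm(q)$ are nonnegative. By convexity, their sum $g(p)-g(q)$ is at most $\tau d(p,q)$. If also $q\in H$, then $d(p,H)$ is at most one of these two numbers. This proves the first assertion.

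For the second, take $\tau<\sqrt{1-\sigma^2}$ and suppose that $(q,v)$ is a solution. Since $p\notin S^*$, Lemma~\ref{le:RE}(a) gives $q\ne p$, $v\neq0$ and $f(q)\le f(p)$. The horoball $H=\{\beta_{q,v}\le0\}$ contains $S^*$ and $q$. But $d(p,H)\ge\ip{\hat v}{\log_qp}\ge\sqrt{1-\sigma^2}\,d(p,q)$, a contradiction.
\end{proof}

\section{A well defined hybrid projection-proximal point algorithm}\label{sec:alg}

We now solve \eqref{eq:problem} with the projection step of \cite{DFLU}. The algorithm seeks a zero of a field $\widehat X$ in one of three settings.
\begin{enumerate}[(A)]
\item The exponent $\alpha$ is admissible, $X$ is maximal $\alpha$-monotone, and $\widehat X=X$.
\item Some exponent is admissible, $X$ is Busemann monotone with full domain and closed graph, and $\widehat X(q)=\conv X(q)$.
\item The curvature satisfies $-b^2\le K\le-a^2<0$, and $X$ and $\widehat X$ are as in (B).
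\end{enumerate}
By \eqref{eq:conv}, settings (B) and (C) include $X=\partial^bf$ and $\widehat X=\partial f$ for every $B$-subdifferentiable $f$.

Given $p\in\M$ and a nonzero $v\in\widehat X(q)$, we select a \emph{normal} $w\in T_q\M$. In (A) and (B) we take $w=v$ and put $\tau=1$. In (C) we put $\tau=a/b$ and assume that $v$ is given as a finite convex combination $\sum_i\lambda_iu_i$ with $u_i\in X(q)$. Let $\rho=\sum_i\lambda_i\|u_i\|$. If $\|v\|\le\tau\rho$, we take $w=v$. Otherwise we take as $w$ a nonzero $u_i$ that maximizes $\ip{\hat u_i}{\log_qp}$.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Choose $p_0\in\M$ and $\sigma\in[0,1)$. Set $k\gets0$.
\item[Step 1.] Take $\mu_k>0$. Find $q_k$ and $v_k\in\widehat X(q_k)$ satisfying \eqref{eq:RE} with $p=p_k$ and $\mu=\mu_k$. If $v_k=0$, \textbf{stop} and return $q_k$.
\item[Step 2.] Select the normal $w_k$, put $\beta_k=\beta_{q_k,w_k}$, and set
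\[
p_{k+1}:=\exp_{p_k}\big(-\beta_k(p_k)\grad\beta_k(p_k)\big).
\]
\item[Step 3.] Set $k\gets k+1$ and return to \textbf{Step 1}.
\end{description}
\caption{Hybrid projection-proximal point algorithm for vector fields}
\label{alg}
\end{footnotesize}
\end{algorithm}

\subsection{Convergence analysis}

Let $Z$ be the set of zeros of $\widehat X$. We first show that the selected horosphere separates the iterate from $Z$.

\begin{lemma}\label{le:sep}
In each setting, let $v\in\widehat X(q)$ be nonzero and satisfy \eqref{eq:RE}, and let $w$ be the selected normal. Then
\[
\beta_{q,w}\le0\ \text{ on }Z,\qquad \beta_{q,w}(p)\ge\tau\sqrt{1-\sigma^2}\,d(p,q).
\]
\end{lemma}
\begin{proof}
If $w=v$, the second inequality follows from \eqref{eq:lower} and Lemma~\ref{le:RE}(a). Otherwise $\|v\|>\tau\rho$, and the same results give
\[
\beta_{q,w}(p)\ge\ip{\hat w}{\log_qp}\ge\rho^{-1}\ip v{\log_qp}\ge\tau\sqrt{1-\sigma^2}\,d(p,q).
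\]

Let $p^*\in Z$. In (A), $\alpha$-monotonicity gives $\phi_{q,v}(p^*)\le0$, as required. In (B) and (C), write $0$ as a convex combination of vectors $s_j\in X(p^*)$. For $u\in X(q)$ we have $\phi^0_{q,u}(p^*)\le-\ip{s_j}{\log_{p^*}q}$ for each $j$. Averaging over $j$ gives
\begin{equation}\label{eq:atoms}
\phi^0_{q,u}(p^*)\le0\qquad\text{for all }u\in X(q).
\end{equation}
In (B), let $\alpha$ be admissible. The functions $\phi^\alpha_{q,u}$ and $\phi^0_{q,u}$ have the same sign, so \eqref{eq:S} extends \eqref{eq:atoms} to $\conv X(q)$.

In (C), it remains to treat the case $\|v\|\le\tau\rho$ with $p^*\neq q$. Write $p^*=\exp_q(re)$ with $\|e\|=1$ and $r>0$. For a unit vector $u$, let $y(t)=\beta_{q,u}(\exp_q(te))$. Lemma~\ref{le:std}(d) gives
\[
a(1-y'^2)\le y''\le b(1-y'^2).
\]
Equivalently, $(e^{ay})''\ge a^2e^{ay}$ and $(e^{by})''\le b^2e^{by}$. Since $y(0)=0$ and $y'(0)=\ip ue$, variation of constants yields
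\[
e^{ay(r)}\ge\cosh ar+\ip ue\sinh ar,\qquad e^{by(r)}\le\cosh br+\ip ue\sinh br .
\]
The first inequality and \eqref{eq:atoms} show that $\ip{u_i}e\le-\|u_i\|\tanh(ar/2)$ for all $i$. By concavity of $\tanh$ on $[0,\infty)$,
\[
\ip{\hat v}e\le-\frac{\rho}{\|v\|}\tanh\frac{ar}2\le-\frac ba\tanh\frac{ar}2\le-\tanh\frac{br}2 .
\]
The second inequality, with $u=\hat v$, now gives $\beta_{q,v}(p^*)\le0$.
\end{proof}

With existence and separation in hand, the remaining argument is that of \cite{SS,DFLU}. If the algorithm stops, it returns a zero, so the estimates are stated for infinite sequences.

\begin{theorem}\label{th:conv}
In each of the settings (A), (B) and (C), Step~1 of Algorithm~\ref{alg} has a solution for every $p_k\in\M$, $\mu_k>0$ and $\sigma\in[0,1)$. If $p^*\in Z$ and the algorithm does not stop, then for all $k\ge0$ and $N\ge1$,
\begin{align}
d^2(p_{k+1},p^*)&\le d^2(p_k,p^*)-\tau^2(1-\sigma^2)\,d^2(p_k,q_k),\label{eq:desc}\\
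\min_{0\le k<N}\|v_k\|&\le\frac{d(p_0,p^*)}{\tau(1-\sigma)\sqrt{1-\sigma^2}}\Big(\sum_{k=0}^{N-1}\mu_k^{-2}\Big)^{-1/2}.\label{eq:rate}
\end{align}
If in addition $\sum_k\mu_k^{-2}=+\infty$, then $(p_k)$ converges to a point of $Z$.
\end{theorem}
\begin{proof}
An exact solution of Step~1 exists by Theorem~\ref{th:main} in (A). In (B) and (C) it exists by Proposition~\ref{pr:ext}(a) and Lemma~\ref{le:hull}. Inequality \eqref{eq:desc} follows from Lemma~\ref{le:sep} and \eqref{eq:fejer}. Summing it and using Lemma~\ref{le:RE}(a), we obtain
\[
(1-\sigma)^2\sum_k\frac{\|v_k\|^2}{\mu_k^2}\le\sum_kd^2(p_k,q_k)\le\frac{d^2(p_0,p^*)}{\tau^2(1-\sigma^2)},
\]
which gives \eqref{eq:rate}. It also shows that $d(p_k,q_k)\to0$.

If $\sum_k\mu_k^{-2}=+\infty$, then $v_k\to0$ along a subsequence. Since $(p_k)$ is bounded, we may assume that $p_k$ and $q_k$ tend to some $\bar p$ along it. In (A) the graph of $X$ is closed, by maximality and the continuity of $\phi$, so $\bar p\in Z$. In (B) and (C) each $(q_k,v_k)$ is monotonically related to the graph of $X$. The same is then true of $(\bar p,0)$, and $\bar p\in Z$ by Lemma~\ref{le:hull}. Finally, \eqref{eq:desc} with $p^*=\bar p$ shows that $d(p_k,\bar p)$ is nonincreasing. So the whole sequence converges to $\bar p$.
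\end{proof}

\begin{remark}
On Euclidean and rank one symmetric spaces, setting (B) applies by Theorem~\ref{th:sym}. There the algorithm of \cite{DFLU} becomes well defined for all $B$-subdifferentiable functions, with its descent property intact, once $\partial^bf$ is replaced by $\partial f$. On all other symmetric spaces, Theorem~\ref{th:rank} shows that no selection of normals satisfies Lemma~\ref{le:sep} with a positive constant $\tau$ for all such functions.
\end{remark}

\section{Conclusions}\label{sec:concl}

For the pairings \eqref{eq:phi}, Minty's theorem holds exactly when the sum rule does. The usual Busemann pairing has these properties only in Euclidean space, while its exponentials have them on every rank one symmetric space, for a sharp range of exponents. Horosphere projections give a well defined hybrid method under pinched negative curvature, and they meet an obstruction on nonflat symmetric spaces of higher rank.

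Two questions remain open. For $\alpha>0$, condition \eqref{eq:H} characterizes admissibility on every Hadamard manifold, but we have solved it explicitly only on symmetric spaces. It would be interesting to know whether the universal cover of a closed manifold can satisfy it without being symmetric. In higher rank, Theorem~\ref{th:rank} concerns a single horoball at each step, and it leaves room for closed form methods built on other separating sets.

\end{document}
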